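# Dimension-Free Estimation of Normalized Schatten 2-Norms from Exact Expectation Values: Product States versus One Layer of CNOT Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Miyahara, Bouchard and Roychowdhury estimate the normalized Schatten 2-norm of a linear combination $\tilde U$ of unitaries from expectation values of $\tilde U\tilde U^\dagger$ in random product states. They treat these values as exact and bound the number of samples independently of the number $n$ of qubits. We determine how far such a bound can be improved when the sampled states are pure and use no ancillas. For product states, the worst case over $n$ is $\Theta(\log(1/\delta)/\epsilon^2)$ samples for precision $\epsilon$ and failure probability $\delta\le1/3$. The lower bound allows adaptive choices of states and arbitrary processing of the exact values. One layer of CNOT gates on a random pairing of the qubits, applied to correlated inputs, reduces the count to $O(\log(1/\delta)/\epsilon)$ for every $n$. For constant $\delta$ and worst-case $n$, no sampling circuit of any depth does better by more than a constant factor. The same bounds hold for the normalized trace of a matrix of operator norm at most one. All bounds count input states, not measurement shots.

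## 1 Introduction

A variational algorithm that learns a unitary $V$ needs a loss function comparing $V$ with a parameterized circuit $U(\xi)$. A natural choice is the normalized Schatten 2-norm $\|U(\xi)-V\|_{S_2}$. Its square is an average over a basis of $2^n$ input states, which in practice must be replaced by a small sample. The design of the loss therefore depends on how many states are needed and how hard they are to prepare.

Chen, Miyahara, Bouchard and Roychowdhury [1] prepare the states with one layer of single-qubit rotations. Assuming error-free measurements, they estimate the norm of a mixed operation $\tilde U$ from
$$O\!\left(\frac{\log(2/\delta)}{\epsilon^2}\min\{\epsilon^{-2},\|\tilde U\|_{S_2}^{-2}\}\right)$$
samples, whatever the number of qubits. They describe their sampling circuit as optimal, but give no lower bound on the number of samples.

Exact quadratic forms are also a standard oracle in numerical trace estimation. Wimmer, Wu and Zhang [2] showed that random orthonormal vectors minimize the variance among linear, nonadaptive, unbiased estimators. They also proved adaptive lower bounds for relative error. For additive error on the normalized trace of a bounded $N\times N$ matrix, Haar-random vectors or a complete basis give $O(\min\{N,1+1/(N\epsilon^2)\})=O(1/\epsilon)$ samples. Shen et al. [3] achieve the required variance with circuits of depth $O(n)$.

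For product vectors, Meyer and Avron [4] and Meyer, Swartworth and Woodruff [5] proved lower bounds for relative error. The exponential bounds of [5] assume well-conditioned queries. These results do not determine the dependence on additive error for bounded matrices, where a dimension-free number of product states suffices.

Here we show that a single layer of CNOT gates already attains the rate $1/\epsilon$. The gates act on randomly chosen pairs, so they require all-to-all connectivity. We also show that, once $n$ is sufficiently large in terms of $\epsilon$ and $\delta$, product states require $\Omega(\log(1/\delta)/\epsilon^2)$ samples. This bound makes no assumption on adaptivity, precision or conditioning. It extends to states that factor over a fixed partition into cells of bounded size, so the same CNOT layer on a fixed pairing gains at most a constant factor.

Section 2 defines the model. Section 3 gives the sampling circuit, and Section 4 shows that its rate is optimal. Section 5 treats product states. Section 6 applies the results to circuit learning.

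## 2 Background and Notations

Let $N=2^n$. For an $N\times N$ matrix $A$, write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and
$$\tau(A)=\frac{\operatorname{Tr}A}{N},\qquad \|A\|_{S_2}=\sqrt{\tau(AA^\dagger)}.$$
The *weight* of a Pauli string $P$ is its number of non-identity factors. Parseval's identity reads $\sum_P|\tau(AP)|^2=\|A\|_{S_2}^2$. Logarithms are natural.

As in [1], a *mixed quantum operation* is a matrix $\tilde U=\sum_j\zeta_jU_j$ with unitary $U_j$ and $\sum_j|\zeta_j|\le1$. It satisfies $0\preceq\tilde U\tilde U^\dagger\preceq I$.

**Definition 1.** A *sample* of $A$ is the exact number $\langle x|A|x\rangle$ for a chosen pure $n$-qubit state $|x\rangle$. A *procedure with $m$ samples* knows $n$, may use randomness, and chooses at most $m$ states. Each choice, and the output, is a Borel function of the random seed and the earlier answers, defined for all possible answers.

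Ancillas are excluded because one maximally entangled state on $2n$ qubits would reveal $\tau(A)$ exactly.

**Definition 2.** Each of the following must succeed with probability at least $1-\delta$ on every admissible input.

- An *$(\epsilon,\delta)$ trace estimator* samples a matrix $A$ with $\|A\|\le1$ and returns $\tau(A)$ within $\epsilon$.
- An *$(\epsilon,\delta)$ norm estimator* samples $\tilde U\tilde U^\dagger$ for a mixed operation $\tilde U$ and returns $\|\tilde U\|_{S_2}$ within $\epsilon$.
- An *$(\epsilon,\delta)$ sign test* samples a Hermitian $H$ with $\|H\|\le1$ and $|\tau(H)|\ge\epsilon$, and returns the sign of $\tau(H)$.

It suffices to prove lower bounds for sign tests.

**Lemma 1.** *An $(\epsilon/3,\delta)$ trace or norm estimator gives an $(\epsilon,\delta)$ sign test that uses the same number and kind of states.*

*Proof.* This is immediate for a trace estimator. For a norm estimator, let $V=H+i\sqrt{I-H^2}$, which is unitary, and let $\tilde U=(I-V)/2$. Then $\tilde U\tilde U^\dagger=(I-H)/2$, so a sample of $H$ gives a sample of $\tilde U\tilde U^\dagger$. The norms in the two cases are separated by at least
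$$\sqrt{(1+\epsilon)/2}-\sqrt{(1-\epsilon)/2}\ge\epsilon/\sqrt2>2\epsilon/3.\qquad\square$$

We also use a standard fact about Gaussian inputs (compare [6]). Suppose linear functionals $\ell_1,\dots,\ell_m$ are applied in turn to a real or complex Gaussian vector $Y$, each chosen from the earlier answers. Call the list $y$ of answers the *transcript*, and let $\ell^y$ be the tuple of functionals used on it.

By induction, the law of $Y$ given the first $j$ answers is its Gaussian law conditioned on those $j$ linear equations. Multiplying the successive conditional densities gives the following.

> **(G)** On the set of $y$ for which the fixed map $\ell^y$ sends $Y$ to a nondegenerate Gaussian vector, the transcript has a density. Its value at $y$ is the density of that Gaussian vector at $y$.

## 3 A Sampling Circuit with One Layer of CNOT Gates

A product of Bell pairs responds only to Pauli strings whose support is a union of pairs, as used by Ippoliti [7] for classical shadows. If the pairing is random, a given string rarely has this form. We cancel the strings that are most likely to survive by taking the inputs from a linear code. Drawing a random rule from an expurgated family is a familiar idea in coding theory and in randomized lattice integration [8].

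First let $n=2p$. Group the bits of $c\in\mathbb F_2^n$ into $p$ consecutive pairs, and let $|c|$ be the number of nonzero pairs. Put
$$\mu_j=\binom pj3^j,\qquad \nu_j=\binom{2p}{2j}9^j.$$
There are $\mu_j$ words with $|c|=j$ and $\nu_j$ Pauli strings of weight $2j$. The quadratic gain comes from the inequality $\nu_j\ge\mu_j^2$. We need a summed form of it, proved in Appendix A.

**Lemma 2.** *For every $T>0$, the sum of $\mu_j$ over all $1\le j\le p$ with $\nu_j/\mu_j\le T$ is at most $10T$.*

Let $m=2^k$. Call a nonzero word $c$ *exposed* if $\nu_{|c|}/\mu_{|c|}\le m/20$. By Lemma 2 there are at most $m/2$ exposed words. Make three independent random choices.

1. Draw $G\in\mathbb F_2^{k\times n}$ uniformly, conditioned on $Gc\ne0$ for every exposed $c$.
2. Draw $u\in\mathbb F_2^n$ uniformly.
3. Draw a uniform permutation $\Pi$ of the qubits and independent uniform single-qubit Clifford gates $C_1,\dots,C_n$. With $\mathrm{Had}$ denoting the Hadamard gate, set
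$$Q=(C_1\otimes\cdots\otimes C_n)\,\Pi\,\big(\mathrm{CNOT}\cdot(\mathrm{Had}\otimes I)\big)^{\otimes p}.$$

A uniform $G$ annihilates a given nonzero word with probability $1/m$. The condition in step 1 therefore has probability at least $1/2$, and after conditioning,
$$\mathbb P(Gc=0)\le 2/m\qquad(c\neq0).\tag{1}$$
Rejection sampling takes expected time $m\cdot\mathrm{poly}(n,k)$.

The states and the estimator are
$$|x_s\rangle=Q\,|u+G^{\mathsf T}s\rangle\quad(s\in\mathbb F_2^k),\qquad \hat\tau(A)=\frac1m\sum_s\langle x_s|A|x_s\rangle.$$
The permutation only selects which qubits are paired. Thus each state is prepared by one layer of CNOT gates between two layers of single-qubit gates.

For odd $n$, apply the construction with $m/2$ states to the first $n-1$ qubits. Sample each of these states twice, with the last qubit in $|0\rangle$ and in $|1\rangle$.

**Theorem 1.** *For every $n\ge1$, every power of two $m\ge2$, and every $n$-qubit matrix $A$,*
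$$\mathbb E\,\hat\tau(A)=\tau(A),\qquad \mathbb E\,|\hat\tau(A)-\tau(A)|^2\le\frac{160}{m^2}\|A\|_{S_2}^2.$$

*Proof.* Let $n$ be even, and write $Z^c=\bigotimes_iZ^{c_i}$. Expanding the basis projectors gives
$$\frac1m\sum_s|u+G^{\mathsf T}s\rangle\langle u+G^{\mathsf T}s|=\frac1N\sum_{c:\,Gc=0}(-1)^{u\cdot c}Z^c.$$
Hence
$$\hat\tau(A)-\tau(A)=\sum_{c\ne0:\,Gc=0}(-1)^{u\cdot c}\,\tau(AQZ^cQ^\dagger).$$
The signs have mean zero and are orthogonal. This proves unbiasedness and gives
$$\mathbb E|\hat\tau(A)-\tau(A)|^2=\sum_{c\ne0}\mathbb P(Gc=0)\;\mathbb E|\tau(AQZ^cQ^\dagger)|^2.$$

On one pair, the Bell circuit maps $ZI,IZ,ZZ$ to $XX,ZZ,-YY$. So, up to sign, $QZ^cQ^\dagger$ is uniform among the Pauli strings of weight $2|c|$. Let $q_j$ be the sum of $|\tau(AP)|^2$ over the strings of weight $2j$. Exposed words contribute nothing, so (1) bounds the variance by
$$\sum_{j:\,\nu_j/\mu_j>m/20}\frac2m\cdot\frac{\mu_j}{\nu_j}\,q_j\le\frac{40}{m^2}\|A\|_{S_2}^2.$$

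For odd $n\ge3$, we are applying the even construction with $m/2$ states to the normalized partial trace of $A$ over the last qubit. That matrix has the same normalized trace as $A$ and, by Parseval's identity, no larger $S_2$-norm. This gives the constant $160$. For $n=1$ the estimate is exact. $\square$

**Theorem 2.** *For every $n$ and all $\epsilon,\delta\in(0,1)$, there are nonadaptive $(\epsilon,\delta)$ trace and norm estimators with $O(\log(2/\delta)/\epsilon)$ exact samples. Each state is prepared without ancillas, using single-qubit gates and one layer of CNOT gates on randomly chosen pairs.*

*Proof.* For the trace, Theorem 1 gives mean squared error at most $160/m^2$.

For the norm, let $A=\tilde U\tilde U^\dagger$. If $A=0$, the estimate $\sqrt{\hat\tau(A)}$ is exact. Otherwise $\hat\tau(A)\ge0$ and $\tau(A^2)\le\tau(A)$, so
$$\mathbb E\Big(\sqrt{\hat\tau(A)}-\sqrt{\tau(A)}\Big)^2\le\frac{\mathbb E(\hat\tau(A)-\tau(A))^2}{\tau(A)}\le\frac{160}{m^2}.$$

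If $m\ge26/\epsilon$, the error exceeds $\epsilon$ with probability less than $1/4$. Take the median of $O(\log(2/\delta))$ independent runs. For a complex trace, use precision $\epsilon/2$ and take medians of the real and imaginary parts separately. $\square$

## 4 A Lower Bound for Arbitrary Sampling Circuits

A standard Gaussian testing argument, in the spirit of [2], shows that deeper circuits cannot improve the dimension-free rate.

**Theorem 3.** *Let $0<\epsilon\le1/2$. Every $(\epsilon,1/3)$ sign test on $n\ge1$ qubits, using arbitrary pure $n$-qubit states, needs*
$$m\ge\min\Big\{\frac N2,\ \frac1{6000N\epsilon^2}\Big\}$$
*samples. In particular, $m=\Omega(1/\epsilon)$ when $1/\epsilon\le N<2/\epsilon$.*

*Proof.* Suppose $m\le N/2$. With independent real standard Gaussians $g_P$, let
$$Y=\frac1N\sum_{P\ne I}g_PP,\qquad H_\pm=\pm\epsilon I+\frac Y{16}.$$
Each $\langle x|Y|x\rangle$ has variance at most $1/N$. The unit sphere has a $1/4$-net of size at most $81^N$, and $\|Y\|$ is at most twice the maximum of $|\langle x|Y|x\rangle|$ on this net. Hence
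$$\mathbb P(\|Y\|>8)\le2(81e^{-8})^N<0.002.$$
Outside this event, both $H_\pm$ are admissible.

Fix the seed of the test. Any real combination $M$ of its $m$ projectors has rank at most $m$, so $(\operatorname{Tr}M)^2\le m\operatorname{Tr}M^2$. Therefore
$$\mathbb E(\operatorname{Tr}MY)^2=\frac{\operatorname{Tr}M^2}{N}-\frac{(\operatorname{Tr}M)^2}{N^2}\ge\frac{\operatorname{Tr}M^2}{2N}\ge\frac{(\operatorname{Tr}M)^2}{2mN}.\tag{2}$$

Orthonormalize the projectors in order with respect to this quadratic form, skipping dependent ones, to obtain $M_1,M_2,\dots$. Applying (2) to $M=\sum_j(\operatorname{Tr}M_j)M_j$ shows that $\sum_j(\operatorname{Tr}M_j)^2\le2mN$ on every transcript.

Given the earlier answers, $16\operatorname{Tr}(M_jH_\pm)$ is Gaussian with mean $\pm16\epsilon\operatorname{Tr}M_j$ and variance one. By the chain rule, the relative entropy between the two transcript laws is at most $1024\,mN\epsilon^2$.

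For some seed, their total variation distance is at least $1-2(1/3+0.002)>0.32$. Pinsker's inequality then gives $1024\,mN\epsilon^2\ge0.2$. $\square$

## 5 The Sample Complexity of Product Sampling Circuits

Fix a partition of the qubits into *cells* of at most $r$ qubits. In this section, a *product state* is a tensor product of pure states of the cells. The circuit of [1] has $r=1$.

We first observe that a sharper concentration inequality removes the $\epsilon^{-4}$ regime from the bound in [1].

**Lemma 3.** *Draw $m$ independent states with $\mathbb E|x\rangle\langle x|=I/N$, for example uniform computational basis states or the states of [1]. Let $\bar X$ be the mean of the samples of $\tilde U\tilde U^\dagger$. Then*
$$\mathbb P\big(|\sqrt{\bar X}-\|\tilde U\|_{S_2}|\ge\epsilon\big)\le2e^{-m\epsilon^2}.$$

*Proof.* The samples lie in $[0,1]$ and have mean $\mu=\|\tilde U\|_{S_2}^2$. By [9, Theorem 1], the tail of $\bar X$ beyond a point $q$, on either side of $\mu$, has probability at most $e^{-m\,\mathrm{kl}(q\|\mu)}$. The binary relative entropy satisfies $\mathrm{kl}(q\|\mu)\ge(\sqrt q-\sqrt\mu)^2$. $\square$

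For the matching lower bound, we hide a global phase in a product of many small random rotations. Exact answers cause a difficulty: a test can subtract almost equal samples and magnify the difference. Our estimates must therefore hold for all linear combinations of $m$ samples, however large their coefficients.

Consider cells of a common dimension $d\ge2$. A *block* consists of $2m$ cells. Let $P_1,\dots,P_D$ be the Pauli strings on a block that act nontrivially on exactly two cells, and set
$$D=\binom{2m}2(d^2-1)^2\ge9,\qquad\kappa=9d^6.$$
The next lemma says that, on any $m$ product states, a combination of these traceless strings imitates the identity.

**Lemma 4.** *Let $x_1,\dots,x_m$ be product states of a block, and let $a_s=(\langle x_s|P_\alpha|x_s\rangle)_{\alpha\le D}$. There is $v\in\mathbb R^D$ such that*
$$\frac{v\cdot a_s}{D}=1\quad\text{for all }s,\qquad \frac{\|v\|^2}{D}\le\kappa m.$$

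*Proof.* Let $\beta_s$ list the expectations in $x_s$ of all non-identity Pauli strings supported on one cell. The part of $\beta_s$ belonging to a given cell has $d^2-1$ entries and squared length $d-1$.

For real $w_s$, put $\bar w=\sum_sw_s$ and $M=\sum_sw_s\beta_s\beta_s^{\mathsf T}$. Let $M_0$ consist of the $2m$ diagonal submatrices of $M$, one for each cell. Each has trace $(d-1)\bar w$, so each has an eigenvalue of modulus at least $|\bar w|/(d+1)$.

Thus $M_0$ has at least $2m$ singular values of this size or larger, while $M$ has rank at most $m$. The Eckart–Young theorem gives
$$\|M-M_0\|_F^2\ge\frac{m\bar w^2}{(d+1)^2}.$$
The entries of $M$ outside the diagonal submatrices are the coordinates of $\sum_sw_sa_s$, each appearing twice. Since $2D\le4m^2(d^2-1)^2$,
$$\frac1D\Big\|\sum_sw_sa_s\Big\|^2\ge\frac{\bar w^2}{\kappa m}.\tag{3}$$
So $\sum_sw_sa_s\mapsto\bar w$ is a well-defined functional. Its norm is at most $\sqrt{\kappa m}$ for the inner product $a\cdot a'/D$. Let $v$ represent it. $\square$

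Now take $L$ blocks and put $t=L^{-1/2}$. Let $z_1,\dots,z_L$ be independent and uniform on the $2D$ signed standard basis vectors of $\mathbb R^D$. Define
$$W(z)=\bigotimes_{b=1}^L\Big(I+it\sum_{\alpha=1}^Dz_{b,\alpha}P_\alpha\Big).$$
Every value of this random matrix satisfies
$$\tau(W(z))=1,\qquad\|W(z)\|=(1+1/L)^{L/2}\le\sqrt e.\tag{4}$$
A linear combination of $m$ product-state samples of $W(z)$ is a polynomial
$$F(z)=\sum_{s=1}^mw_s\prod_{b=1}^L(1+it\,a_{s,b}\cdot z_b),\qquad w_s\in\mathbb C,\quad a_{s,b}\in[-1,1]^D.\tag{5}$$

Write $\|F\|_q=(\mathbb E|F(z)|^q)^{1/q}$. Expand $F=\sum_Sf(S)z^S$, where $S$ ranges over sets of indices $(b,\alpha)$ with distinct $b$. The monomials are orthogonal, so
$$\|F\|_2^2=\sum_k\omega_k,\qquad\omega_k=D^{-k}\sum_{|S|=k}|f(S)|^2.$$
We show that $F$ behaves like a polynomial of bounded degree. This is a quantitative relative of low-support rank concentration in algebraic complexity [10].

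**Lemma 5.** *For every $\rho\ge1$ there is $C(m,\rho)$, independent of $L$, such that every $F$ of the form (5) satisfies $\sum_k\rho^k\omega_k\le C(m,\rho)\|F\|_2^2$.*

*Proof.* For an index $e=(b,\alpha)$, let $\xi_{s,e}=it\,a_{s,b,\alpha}$. Then $|\xi_{s,e}|\le t$ and $f(S)=\sum_sw_s\prod_{e\in S}\xi_{s,e}$.

Let $|S|=k\ge m$, and choose distinct $e_1,\dots,e_m\in S$. We have
$$\sum_{s=1}^mw_s\prod_{e\in S\setminus\{e_1,\dots,e_m\}}\xi_{s,e}\ \prod_{j=1}^m(\xi_{s,e_j}-\xi_{j,e_j})=0,$$
because the factor $j=s$ vanishes in the $s$-th term. Expanding the last product and applying Cauchy–Schwarz gives
$$|f(S)|^2\le2^m\sum_{\emptyset\ne T\subseteq\{1,\dots,m\}}t^{2|T|}\,\big|f(S\setminus\{e_j:j\in T\})\big|^2.$$

Average over the ordered choices of $e_1,\dots,e_m$. For $|T|=h$, the removed set is then a uniform $h$-element subset of $S$. Next sum over $S$, noting that a set of size $k-h$ has at most $(LD)^h/h!$ extensions to size $k$. Since $Lt^2=1$ and $h!\binom kh\ge k$,
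$$\omega_k\le2^m\sum_{h=1}^m\binom mh\frac{\omega_{k-h}}{h!\binom kh}\le\frac{4^m}{k}\max_{1\le h\le m}\omega_{k-h}.$$

Let $k_0=(8\rho)^m$. The bound $\omega_k\le(2\rho)^{k_0-k}\|F\|_2^2$ is trivial for $k\le k_0$, and follows by induction for $k>k_0$. Summing proves the lemma with $C(m,\rho)=2(2\rho)^{k_0}$. $\square$

**Lemma 6.** *There is $C=C(m,d)$, independent of $L$, such that every $F$ of the form (5) has the following properties.*

*(a) $\|F\|_4\le C\|F\|_2$.*

*(b) Let $z_b'\in\mathbb C^D$ be random vectors such that the pairs $(z_b,z_b')$ are independent across $b$. Suppose $\mathbb Ez_b'=0$ and $\mathbb E\|z_b'-z_b\|^2\le\Delta^2/D$, where $\Delta\le1$. Then $\|F(z')-F(z)\|_2\le C\Delta\|F\|_2$.*

*Proof.* (a) We follow the usual proof of Bonami's inequality [11, Chapter 9]. Write any combination of the monomials $z^S$ as $F_0+\sum_\alpha z_{L,\alpha}F_\alpha$, where $F_0$ and the $F_\alpha$ do not depend on $z_L$. Put $u_0=\|F_0\|_4^2$ and $u_1=D^{-1}\sum_\alpha\|F_\alpha\|_4^2$. Averaging over $z_L$ and using Cauchy–Schwarz gives
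$$\|F\|_4^4\le u_0^2+6u_0u_1+Du_1^2\le(u_0+\sqrt D\,u_1)^2,$$
since $D\ge9$. Induction on the number of blocks yields $\|F\|_4^2\le\sum_kD^{k/2}\omega_k$. Apply Lemma 5.

(b) For a set $T$ of blocks, let $F_T$ collect the monomials that use exactly those blocks. The differences $F_T(z')-F_T(z)$ are orthogonal, by independence and the zero means.

For $|T|=k$, replace $z_b$ by $z_b'$ one block at a time. This produces $k$ terms, each with one factor $z_b'-z_b$. The second-moment matrices of $z_b$, $z_b'$ and $z_b'-z_b$ have operator norms at most $1/D$, $4/D$ and $\Delta^2/D$, respectively. Hence
$$\|F_T(z')-F_T(z)\|_2\le k2^{k-1}\Delta\|F_T\|_2.$$
Squaring and summing gives $\|F(z')-F(z)\|_2^2\le\Delta^2\sum_k16^k\omega_k$. Apply Lemma 5. $\square$

We can now show that a small change of global phase is imitated by a mild change in the distribution of $z$.

**Lemma 7.** *Fix $m$, $d$, $\lambda\in[0,1]$ and $C_0>0$, and put $K=e^{2\kappa\lambda^2m}$. Let $\mathbf F=(F_1,\dots,F_m)$ consist of linear combinations of the same $m$ product-state samples of $W(z)$, with $\|F_j\|_2\le1$. Let $\phi:\mathbb C^m\to[0,C_0]$ be $C_0$-Lipschitz. Then*
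$$\mathbb E\phi(\mathbf F)\le K\sqrt{\mathbb E\phi(e^{i\lambda}\mathbf F)\;\mathbb E\phi(e^{-i\lambda}\mathbf F)}+o(1)$$
*as $L\to\infty$, uniformly in the states, in $\mathbf F$ and in $\phi$.*

*Proof.* Implied constants depend only on $m$, $d$ and $C_0$. Apply Lemma 4 in each block to obtain $v_b$. Then $|v_b\cdot z_b|\le\sqrt{D\kappa m}$ and $\mathbb E(v_b\cdot z_b)^2\le\kappa m$. For large $L$, the functions
$$\Lambda_\pm(z)=\prod_b(1\pm\lambda t\,v_b\cdot z_b)$$
are probability densities with respect to the law of $z$.

Let $z^\pm$ have density $\Lambda_\pm$. Its blocks are independent, and $\mathbb Ez_b^\pm=\pm\lambda t\,v_b/D$. Consequently $a_{s,b}\cdot\mathbb Ez_b^\pm=\pm\lambda t$ for every $s$. For either choice of sign, define
$$z_b'=\frac{z_b^\pm-\mathbb Ez_b^\pm}{1\pm i\lambda/L}.$$
Then $1+it\,a_{s,b}\cdot z_b^\pm=(1\pm i\lambda/L)(1+it\,a_{s,b}\cdot z_b')$. The first factor does not depend on $s$, so we have the exact identity
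$$\mathbf F(z^\pm)=(1\pm i\lambda/L)^L\,\mathbf F(z').$$

Couple $z_b^\pm$ to $z_b$, independently across blocks, so that they differ with probability $O(t)$. Then $\mathbb Ez_b'=0$ and $\mathbb E\|z_b'-z_b\|^2=O(t)$. Lemma 6(b) and $(1\pm i\lambda/L)^L=e^{\pm i\lambda}+O(1/L)$ give
$$\mathbb E[\Lambda_\pm\,\phi(\mathbf F)]=\mathbb E\phi(e^{\pm i\lambda}\mathbf F)+O(L^{-1/4}).\tag{6}$$

By Chebyshev's inequality, $L^{-1}\sum_b(v_b\cdot z_b)^2\le2\kappa m$ except with probability $O(1/L)$. When this holds and $L$ is large, the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$ gives $\sqrt{\Lambda_+\Lambda_-}\ge1/K$. Therefore
$$\mathbb E\phi(\mathbf F)\le K\,\mathbb E\big[\sqrt{\Lambda_+\Lambda_-}\,\phi(\mathbf F)\big]+O(1/L).$$
Cauchy–Schwarz and (6) complete the proof. $\square$

Lemma 7 concerns fixed states and Lipschitz functions. To reach adaptive tests with exact answers, we add a small random matrix that smooths every answer.

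Let $\mathcal W$ be the complex span of the values of $W(z)$. Its dimension is $(D+1)^L\ge m$, and its dual carries the inner product
$$\langle\ell,\ell'\rangle=\mathbb E\,\ell(W(z))\,\overline{\ell'(W(z))}.$$

Consider a deterministic procedure that takes at most $m$ complex product-state samples of some $B\in\mathcal W$. A sample can be skipped if its functional on $\mathcal W$ depends linearly on earlier ones. Product-state functionals span the dual, so we can then pad the procedure to exactly $m$ independent samples.

Gram–Schmidt orthonormalization turns the answers into equivalent numbers $y_j=\ell_j(B)$, where $\ell_j$ depends only on $y_1,\dots,y_{j-1}$. We call this the *normal form* of the procedure. For each fixed $y\in\mathbb C^m$, the coordinates of $\ell^y(W(z))$ are orthonormal combinations of the same $m$ product-state samples.

Let $\Gamma$ be the centered, circularly symmetric Gaussian element of $\mathcal W$ with $\mathbb E\,\ell(\Gamma)\overline{\ell'(\Gamma)}=\langle\ell,\ell'\rangle$. We have no bound on $\|\Gamma\|$ that is uniform in $L$, so we imitate it by
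$$\Gamma_J=\frac1{\sqrt J}\sum_{h=1}^Jg_hW(z^{(h)}).$$
Here the $g_h$ are standard complex Gaussians and the $z^{(h)}$ are copies of $z$, all independent. Write $\varphi_\Sigma$ for the centered complex Gaussian density on $\mathbb C^m$ with covariance $\Sigma$.

**Lemma 8.** *For every $\gamma\in(0,1)$ there is $J=J(m,d,\gamma)$, independent of $L$, with the following property. For every procedure in normal form, every $B_0\in\mathcal W$ and every $\eta>0$, the transcripts on $B_0+\eta\Gamma_J$ and $B_0+\eta\Gamma$ have total variation distance at most $\gamma$.*

*Proof.* A procedure can add the known contribution of $B_0$ and rescale the answers itself. We may therefore take $B_0=0$ and $\eta=1$.

By (G), the transcript on $\Gamma$ has density $\varphi_I$. Given the $z^{(h)}$, the transcript on $\Gamma_J$ has density $\varphi_{\Sigma(y)}(y)$ wherever the matrix
$$\Sigma(y)=\frac1J\sum_h\ell^y(W(z^{(h)}))\,\ell^y(W(z^{(h)}))^\dagger$$
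is invertible. For each fixed $y$, this matrix has mean $I$. Lemma 6(a) gives $\mathbb E\|\Sigma(y)-I\|_F^2\le m^2C^4/J$.

Choose a ball of $\varphi_I$-mass at least $1-\gamma/3$. Then choose $\zeta\in(0,1)$ such that $\|\Sigma-I\|_F\le\zeta$ implies $\varphi_\Sigma\ge(1-\gamma/3)\varphi_I$ on that ball. Finally choose $J$ so that $\mathbb P(\|\Sigma(y)-I\|_F>\zeta)\le\gamma/3$ for every fixed $y$.

Average over the $z^{(h)}$ using Tonelli's theorem. On the ball, the transcript law dominates the measure with density $(1-\gamma/3)^2\varphi_I$. The two laws thus share mass at least $(1-\gamma/3)^3\ge1-\gamma$. $\square$

**Theorem 4.** *Let $r\ge1$, $0<\epsilon\le1/4$ and $0<\delta<1/2$. There is $n_0(r,\epsilon,\delta)$ such that the following holds for every $n\ge n_0$ and every fixed partition into cells of at most $r$ qubits. Any $(\epsilon,\delta)$ sign test whose states are products over this partition, even if adaptively chosen, needs*
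$$m\ge\frac1{576\cdot64^r\,\epsilon^2}\,\log\frac1{4\delta(1-\delta)}$$
*exact samples.*

*Proof.* At least $n/r^2$ cells have a common dimension $d\le2^r$. Our instances act on $2mL$ of these cells, and as the identity elsewhere. It suffices to find a suitable $L$ that depends only on $r,d,\epsilon,\delta$.

Let $m$ be the largest integer strictly below the claimed bound, and suppose a test with $m$ samples exists. A test with no samples cannot succeed, so $m\ge1$. Put $\lambda=4\epsilon$ and $K=e^{2\kappa\lambda^2m}$. Then
$$K^{-2}=e^{-64\kappa\epsilon^2m}>4\delta(1-\delta)=1-(1-2\delta)^2.$$
Fix $0<\gamma<(1-2\delta)/4$ small enough that
$$(1-2\delta-4\gamma)^2>1-(1-2\gamma)^2K^{-2}.\tag{7}$$
Take $J$ from Lemma 8, and set $\eta=\gamma\epsilon/\sqrt{eJ}$. None of these choices depends on $L$.

*The instances.* With $z$ and $\Gamma_J$ independent, let
$$B_\pm=e^{\pm i\lambda}W(z)+\eta\Gamma_J,\qquad H_\pm=\frac{B_\pm-B_\pm^\dagger}{4i}.$$
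By (4), $\mathbb E\|\Gamma_J\|\le\sqrt{eJ}$. So $\|\eta\Gamma_J\|\le\epsilon$ with probability at least $1-\gamma$. On that event,
$$\|H_\pm\|\le\frac{\sqrt e+\epsilon}2<1,\qquad \pm\tau(H_\pm)\ge\frac{\sin4\epsilon-\epsilon}2\ge\epsilon.$$

Give the test the complex samples of $B_\pm$, which determine those of $H_\pm$. It errs with probability at most $\delta+\gamma$ for each sign. For some seed, its two transcript laws therefore have total variation distance at least $1-2\delta-2\gamma$. Fix that seed and put the test in normal form.

*Gaussian smoothing.* Let $p_\theta$ be the transcript density on $e^{i\theta}W(z)+\eta\Gamma$, with $\Gamma$ independent of $z$. Conditioning on $z$ and applying (G) gives
$$p_\theta(y)=\mathbb E_z\,\varphi_{\eta^2I}\big(y-e^{i\theta}\ell^y(W(z))\big).$$
Conditioning on $z$ and applying Lemma 8 gives
$$d_{\mathrm{TV}}(p_\lambda,p_{-\lambda})\ge1-2\delta-4\gamma.\tag{8}$$

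For fixed $y$, the states are fixed. We can thus apply Lemma 7 with $\mathbf F=\ell^y(W(z))$ and $\phi=\varphi_{\eta^2I}(y-\cdot)$. The supremum and the Lipschitz constant of $\phi$ depend only on $m$ and $\eta$. Hence
$$p_0(y)\le K\sqrt{p_\lambda(y)p_{-\lambda}(y)}+o(1)\tag{9}$$
as $L\to\infty$, uniformly in $y$ and in the test.

*Integration.* We need a bounded region, independent of $L$, that carries most of $p_0$. Given $z$, the first $j-1$ answers have density at most $(\pi\eta^2)^{-(j-1)}$. For each fixed prefix, $\mathbb E_z|\ell_j(W(z))|^2=1$. Integrating over prefixes and using Markov's inequality gives
$$\mathbb P_{p_0}\big(|y_h|\le R_h\text{ for }h<j,\ |y_j|>R_j\big)\le\frac{1+\eta^2}{R_j^2}\prod_{h<j}\frac{R_h^2}{\eta^2}.$$
Choose $R_1,\dots,R_m$ successively so that each bound is at most $\gamma/m$. The region where all $|y_j|\le R_j$ has $p_0$-mass at least $1-\gamma$. Its volume depends only on $m,\eta,\gamma$.

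Integrate (9) over this region, and take $L$ so large that the error term contributes at most $\gamma$. We obtain
$$\int\sqrt{p_\lambda p_{-\lambda}}\ge\frac{1-2\gamma}K.$$
Any two densities satisfy $d_{\mathrm{TV}}(p,q)^2\le1-(\int\sqrt{pq})^2$. Together with (8), this contradicts (7). $\square$

By Lemmas 1 and 3, the dimension-free complexity of norm estimation with product states is $\Theta_r(\log(1/\delta)/\epsilon^2)$ for $\epsilon\le1/12$ and $\delta\le1/3$. The same holds for trace estimation, where the upper bound is Hoeffding's inequality.

The threshold $n_0$ supplied by this proof is very large. For mean squared error of nonadaptive linear estimators, a separation already appears on $2m$ cells. Consider $\sum_sw_s\langle x_s|H|x_s\rangle$ with random real weights and random product states. Its mean squared error on $H=I$ is $\mathbb E(\bar w-1)^2$. By (3), its mean squared error on some $H=P_\alpha$ is at least $\mathbb E\bar w^2/(\kappa m)$. One of these is at least $1/(4\kappa m)$, compared with $160/m^2$ in Theorem 1.

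## 6 Applications to Quantum Circuit Learning

The learning algorithm of [1] sees its target $V$ through the numbers $\operatorname{Re}\langle x|V^\dagger U(\xi)|x\rangle$ on a set of training states. Suppose these numbers are exact and are the learner's only information about $V$. Given a finite candidate set $\Xi$, say that the learner *succeeds* if it returns $\hat\xi\in\Xi$ with
$$\|U(\hat\xi)-V\|_{S_2}\le\min_{\xi\in\Xi}\|U(\xi)-V\|_{S_2}+\epsilon.$$
The target may be any unitary, and need not be close to a candidate.

**Theorem 5.** *Let $0<\epsilon\le1/4$ and $0<\delta\le1/3$. In this model, $O(\log(|\Xi|/\delta)/\epsilon)$ training states from the circuit of Section 3 suffice for success with probability $1-\delta$, for every $n$. Even with two candidates, product training states require $\Omega(\log(1/\delta)/\epsilon^2)$ samples for all sufficiently large $n$. Arbitrary pure $n$-qubit states require $\Omega(1/\epsilon)$ samples for some $n$.*

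*Proof.* For $\tilde U_\xi=(U(\xi)^\dagger-V^\dagger)/2$, we have
$$\langle x|\tilde U_\xi\tilde U_\xi^\dagger|x\rangle=\tfrac12\big(1-\operatorname{Re}\langle x|V^\dagger U(\xi)|x\rangle\big).$$
The states in Theorem 2 do not depend on the matrix, so one training set serves all candidates. Use precision $\epsilon/4$ and failure probability $\delta/|\Xi|$. By the union bound, all distances are estimated within $\epsilon/2$ with probability at least $1-\delta$. Return a candidate with the smallest estimate.

For the lower bounds, take the candidates $\pm I$ and the target $V=H+i\sqrt{I-H^2}$. The learner sees only $\pm\langle x|H|x\rangle$. The two distances are $\sqrt{2\mp2\tau(H)}$, and they differ by at least $\sqrt2\,|\tau(H)|$. A successful learner is therefore an $(\epsilon,\delta)$ sign test. Theorems 3 and 4 apply. $\square$

## 7 Concluding Remarks

With exact expectation values, no ancillas and constant failure probability, the dimension-free sample complexity of the normalized Schatten 2-norm is $\Theta(\epsilon^{-2})$ for product states and $\Theta(\epsilon^{-1})$ for arbitrary pure states. The circuit of [1] is therefore optimal, up to constants, among circuits that prepare product states. One layer of CNOT gates on a random pairing achieves the full remaining improvement.

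The improvement concerns the number of input states. If each expectation is estimated by repeated Hadamard tests, shot noise adds its usual variance, and we claim no reduction in the total number of shots.

Three questions remain open here. We have not determined the optimal dependence on $\delta$ for one CNOT layer, or the smallest $n$ for which Theorem 4 holds. We also do not know whether constant-depth circuits on a fixed lattice, with overlapping gates, can beat $\epsilon^{-2}$.

## Appendix A: Lemma 2 Supplement

For integers $a\ge0$, induction gives
$$\frac{4^a}{\sqrt{4a+1}}\le\binom{2a}a\le\frac{4^a}{\sqrt{3a+1}}.$$
Consequently,
$$\frac{\nu_j}{\mu_j^2}=\frac{\binom{2p}p}{\binom{2j}j\binom{2p-2j}{p-j}}\ge\sqrt{\frac{(3j+1)(3(p-j)+1)}{4p+1}}.$$

Fix $1\le j\le p$. If $j\le3p/4$, put $h=j$ and $S_j=\sum_{i\le j}\mu_i$. Otherwise put $h=p-j$ and $S_j=\sum_{i\ge j}\mu_i$. In both cases $p-h\ge p/4$, so
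$$\frac{\nu_j}{\mu_j}\ge\frac34\sqrt h\,\mu_j.\tag{10}$$

Suppose $h\ge1$, and let $0\le a<h$. In the first and second case, respectively,
$$\frac{\mu_{j-a-1}}{\mu_{j-a}}=\frac{h-a}{3(p-j+a+1)}\le1-\frac ah,\qquad \frac{\mu_{j+a+1}}{\mu_{j+a}}=\frac{3(h-a)}{j+a+1}\le1-\frac ah.$$
Multiplying these ratios and using (10) gives
$$S_j\le\mu_j\sum_{a\ge0}e^{-a(a-1)/(2h)}\le\Big(2+\sqrt{\pi h/2}\Big)\mu_j\le3.3\sqrt h\,\mu_j\le5\,\frac{\nu_j}{\mu_j}.$$
If $h=0$, then $j=p$ and $S_p=\mu_p=\nu_p/\mu_p$, so the same conclusion holds.

Among the indices with $\nu_j/\mu_j\le T$, take the largest with $j\le3p/4$ and the smallest with $j>3p/4$, whenever they exist. The corresponding sums $S_j$ cover all such indices, and each is at most $5T$. $\square$
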